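\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{criterion}{Criterion}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Ep}{\mathbb E_\pi}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\CV}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\jx}{\langle x\rangle}
\newcommand{\jb}{\langle \beta\rangle}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\dv}{div}

\title{A Necessary and Sufficient Condition for the\\
Central Limit Theorem of Zero Variance MCMC Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mira, Solgi and Imparato proved a central limit theorem (CLT) for zero-variance (ZV)
estimators along geometrically ergodic Markov chains. Here the hypothesis on the rate
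of convergence is removed and its exact replacement is found. For random walk and
Langevin Metropolis algorithms, all ZV estimators of degree at most $m$ obey a CLT if
and only if the ordinary estimator does and
$\Ep[(1+|x|^2)^{m-1}(1+|\nabla\ln\pi|^2/\alpha)]$ is finite, where $\alpha(x)$ is the
acceptance probability at $x$. Sufficiency comes from a finite-sample variance bound
that uses neither mixing nor reversibility, and that also covers Gibbs and data
augmentation samplers. In terms of the target alone, a score moment of order $d+2$ is
enough in dimension $d$. Below this order, ZV control variates can destroy the CLT.
The results are applied to probit and logit models with separated data and
heavy-tailed priors.
\end{abstract}

\section{General idea}\label{intro}

Let $\pi$ be a probability density on $\R^d$ and let $\mu_f=\Ep[f]$. The ordinary
Markov chain Monte Carlo (MCMC) estimator of $\mu_f$ is the average
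$\hat\mu_f=N^{-1}\sum_{n=0}^{N-1}f(X_n)$ along a chain with stationary density $\pi$.
The zero-variance (ZV) principle of \cite{AC} adds to $f$ the term $H\psi/\sqrt\pi$,
where $H$ is a Schr\"odinger operator that annihilates $\sqrt\pi$. When
$\psi=P\sqrt\pi$ and $P$ is a polynomial, the result is
\begin{equation}\label{ftilde}
\tilde f=f-\tfrac12(\Delta P+\nabla P\cdot s),\qquad s=\nabla\ln\pi .
\end{equation}
We call $\hat\mu_{\tilde f}$ a ZV estimator, and its degree is that of $P$.

The statistical theory of this estimator is due to Mira, Solgi and Imparato
\cite{MSI}. They show that it is unbiased if a boundary integral vanishes. For degree
one or two they obtain a central limit theorem (CLT) in two cases
\cite[Corollary 1]{MSI}. Either the chain is geometrically ergodic and $f$ and the
control variates are in $L^{2+\delta}(\pi)$, or it is uniformly ergodic and they are
in $L^2(\pi)$. For reversible chains $\delta$ can be taken to be zero \cite{RR}.

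Later analyses of these control variates along Markov chains, such as
\cite{Brosse,Belom,OCBG,SECF}, also rest on geometric or uniform convergence. For
slower chains there are general tools: the condition of Kipnis and Varadhan
\cite{KV}, drift conditions that imply a CLT \cite{JR} or exclude it \cite{BMR}, and a
recent characterization through the Poisson equation \cite{BRZ}. To use them one needs
global information on the chain, such as a Lyapunov function. A simpler obstruction is
rejection. A centred function $g$ can obey a CLT under a Metropolis--Hastings algorithm
only if $\Ep[g^2/\alpha]<\infty$, at least when $g\in L^2(\pi)$, where $\alpha(x)$ is
the acceptance probability at $x$ \cite{Roberts,DPDK,BRZ}. The result closest to ours
is that of Deligiannidis and Lee \cite{DL}. They prove that this condition is
sufficient whenever the chain of accepted states has a spectral gap, as it does for
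the independence sampler. For local samplers that gap may well be zero.

The idea of this paper is that the control variate in \eqref{ftilde} needs no gap,
because it is a divergence. Differentiating the transition density with respect to the
starting point turns it into an explicit difference of a backward and a forward
martingale increment. Its averages are therefore of order $N^{-1/2}$, however slowly
the chain mixes (Theorem \ref{thm:general}). Decompositions into forward and backward
martingales go back to Lyons and Zheng \cite{LZ}. The particular one used here is, to
our knowledge, new.

The main contribution is Theorem \ref{thm:main}. For random walk and Langevin
algorithms, it replaces the sufficient conditions of \cite{MSI} with a condition that
is necessary and sufficient, for every degree. Theorem \ref{thm:moment} then finds the
smallest order of a score moment that is always enough. We also show that the condition
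at infinity used in \cite{MSI} for unbiasedness is, with one exception, automatic.

\section{Choice of the sampler}\label{sampler}

Throughout, $\pi$ is continuous on $\R^d$ and locally Lipschitz on
$\Omega=\{\pi>0\}$. The chain has kernel $T$ on $\Omega$ and is aperiodic and positive
Harris recurrent. No rate of convergence is assumed. Expectations $\E$ refer to the
stationary chain, $m\ge1$ is a fixed integer, and $\jx=(1+|x|^2)^{1/2}$. The letters
$c,C$ denote positive constants that may change from line to line.

For a Metropolis--Hastings algorithm with proposal density $q$, set
\[
k(x,y)=\min\Big\{q(x,y),\frac{\pi(y)q(y,x)}{\pi(x)}\Big\},\qquad
\alpha(x)=\int k(x,y)\,dy .
\]
Two classes of such algorithms are considered.
\begin{itemize}
\item[M1:] The density $q$ is locally Lipschitz on $\R^d\times\R^d$, and there is
$\varepsilon\in(0,1]$ with $\varepsilon\le q(x,y)\le1/\varepsilon$ whenever
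$|x-y|\le\varepsilon$. Moreover, there are $p\ge2$ with $p>d$ and a function
$\lambda\ge0$ such that, almost everywhere,
\begin{equation}\label{lambda}
|\nabla_x\, q(x,y)|\le\lambda(x,y)q(x,y),\qquad
|\nabla_x\, q(y,x)|\le\lambda(x,y)q(y,x),
\end{equation}
and $\sup_x\int(\lambda(x,y)^p+|y-x|^{2m})\,q(x,y)\,dy<\infty$.
\item[M2:] $\Omega=\R^d$, the score $s$ is globally Lipschitz, and
$q(x,\cdot)=\mathcal N(x+h^2s(x)/2,\,h^2I)$ for some $h>0$.
\end{itemize}
Class M1 puts no further restriction on $\pi$. It contains the random walks with
Gaussian or Laplace increments, and those with Student increments having more than $2m$
degrees of freedom. It also contains the proposals $\mathcal N(x+b(x),\Sigma)$ with $b$
bounded and Lipschitz. In all these cases $\lambda=C(1+|y-x|)$ works. Class M2 is the
Metropolis-adjusted Langevin algorithm (MALA), with any step size.

The variance bound holds for a wider class of chains. Split the coordinates as
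$x=(x',x'')$, where $x''$ may be empty. A \emph{smooth component} of $T$ is a lower
bound
\begin{equation}\label{component}
T(x,\cdot)\ge\alpha(x)\int K(x,w)\,\widetilde T(x'',w,\cdot)\,dw,\qquad x\in\Omega .
\end{equation}
Here $\alpha:\Omega\to(0,1]$ is measurable, $dw$ is a $\sigma$-finite measure on an
auxiliary space, and $\widetilde T$ is a Markov kernel. The function $K$ is measurable,
is a probability density in $w$, and is locally Lipschitz in $x$. In words, with
probability $\alpha(x)$ the next state depends on $x'$ only through a variable $w$
drawn from $K(x,\cdot)$. The Fisher information of this draw along a vector field $v$
is
\[
I_v(x)=\int_{\{K>0\}}\frac{(v(x)\cdot\nabla_xK(x,w))^2}{K(x,w)}\,dw .
\]
For Metropolis--Hastings, $w$ is the accepted proposal and $K=k/\alpha$. For data
augmentation, $w$ is the latent variable and $\alpha=1$. For the random scan Gibbs
sampler one may take $x'=x_j$, $\alpha=1/d$ and a constant $w$, so that $I_v=0$.

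\section{Control variates and optimal coefficients}\label{cv}

Let $v$ be a vector field such that the weak divergence of $\pi v$ on $\Omega$ is a
function, and write $\A v=\dv(\pi v)/\pi$. For locally Lipschitz $v$ this is
$\dv v+v\cdot s$, so \eqref{ftilde} reads $\tilde f=f-\frac12\A\nabla P$. The field $v$
is called \emph{admissible} if $\A v$, $v\cdot s$ and $|v|/\jx$ belong to $L^1(\pi)$.

The control variates of degree at most $m$ form the finite-dimensional space
\[
\CV_m=\{\A\nabla P:\deg P\le m\}.
\]
If the vector $\mathbf U$ lists a basis of $\CV_m$, the ZV estimators are
$\hat\mu_f+\theta\cdot\hat\mu_{\mathbf U}$. When $f$ and $\mathbf U$ are square
integrable and $\mathbf U$ is centred, the coefficient that minimizes the variance under
$\pi$ is $\theta^*=-\Ep[\mathbf U\mathbf U^T]^{-1}\Ep[\mathbf Uf]$. Its least squares
estimate is consistent by the ergodic theorem. As $\theta^*$ is unknown in advance, one
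wants a CLT for all values of $\theta$, and this is the property characterized below.

\section{Unbiasedness and central limit theorem}\label{main}

A ZV estimator is unbiased at stationarity when its control variate has mean zero. For
positive smooth $\pi$, a known sufficient condition is that both $\A\nabla P$ and
$|\nabla P|$ are integrable (see \cite{SS}). The second requirement can be dropped.

\begin{proposition}\label{prop:unb}
Let $d\ge2$ or $m\le2$. If $\CV_m\subset L^1(\pi)$, then every element of $\CV_m$ has
mean zero.
\end{proposition}

The proof is in Appendix A. The excluded case is a real exception.

\begin{example}
Let $d=1$ and $\pi(x)=b(x)/(1+x^2)$, where $b$ is smooth and positive and $b'$ has
compact support. The choices $P'=1$ and $P'=x$ give bounded control variates. The
choice $P'=1+x^2$ gives $b'/\pi$. So $\CV_3\subset L^1(\pi)$, but the last function has
mean $b(+\infty)-b(-\infty)$.
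\end{example}

\subsection{Central limit theorem}

A function $g\in L^1(\pi)$ is said to obey a CLT if $\sqrt N(\hat\mu_g-\mu_g)$ converges
in law to $\mathcal N(0,\sigma^2)$ for some $0\le\sigma^2<\infty$. This does not depend
on the initial distribution \cite[Proposition 17.1.6]{MT}. We use the following known
result.

\begin{criterion}[{\cite[Theorem 2.1]{BRZ}}]
For $g\in L^1(\pi)$ with $\mu_g=0$, the following are equivalent.
\begin{itemize}
\item[(a)] $g$ obeys a CLT.
\item[(b)] The sequence $\sqrt N\hat\mu_g$ is tight.
\item[(c)] There is a finite measurable $u$ such that $T|u|<\infty$ and $u-Tu=g$ almost
everywhere, and $u(X_1)-Tu(X_0)$ is square integrable.
\end{itemize}
\end{criterion}

For $g\in L^2(\pi)$, the equivalence of (a) and (b) is due to Chen \cite{Chen}. By (b),
the functions that obey a CLT form a vector space.

\begin{theorem}\label{thm:general}
Let $T$, reversible or not, have a smooth component \eqref{component}. Let $v$ be an
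admissible field whose components along $x''$ vanish, let $U=\A v$, and suppose that
\[
\V(v):=\Ep\Big[\frac{U^2+I_v}{\alpha}\Big]<\infty .
\]
Then $\mu_U=0$, the function $U$ obeys a CLT, and
\begin{equation}\label{bound}
\E[\hat\mu_U^2]\le\frac{4\V(v)}{N}\qquad\text{for every }N\ge1 .
\end{equation}
In particular, for $f\in L^1(\pi)$, $f+U$ obeys a CLT if and only if $f$ does.
\end{theorem}

The proof is in Appendix A. As a first application, consider the random scan Gibbs
sampler and $m\le2$, and apply the theorem to each field $(\partial_jP)e_j$. The
condition $\jx^{m-1}|s|\in L^2(\pi)$, which \cite{MSI} combines with uniform ergodicity,
then gives a CLT for all of $\CV_m$ by itself.

For Metropolis--Hastings algorithms the Fisher information can be eliminated from $\V$,
and what remains is necessary. This is the main result.

\begin{theorem}\label{thm:main}
Let $T$ be an algorithm of class M1 or M2 and let $f\in L^1(\pi)$. The following are
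equivalent.
\begin{itemize}
\item[(i)] For every $P$ of degree at most $m$, $\tilde f$ is integrable and
$\sqrt N(\hat\mu_{\tilde f}-\mu_f)$ converges in law to a centred normal distribution.
\item[(ii)] The function $f$ obeys a CLT, and
\begin{equation}\label{Cm}
\Ep\Big[\jx^{2m-2}\Big(1+\frac{|\nabla\ln\pi(x)|^2}{\alpha(x)}\Big)\Big]<\infty .
\tag{$C_m$}
\end{equation}
\end{itemize}
Condition \eqref{Cm} alone implies that these estimators are unbiased at stationarity
and that $\sup_NN\,\E[(\hat\mu_{\tilde f}-\hat\mu_f)^2]<\infty$. Under (ii), if
$\hat\theta_N\to\theta$ in probability, then
$\hat\mu_f+\hat\theta_N\cdot\hat\mu_{\mathbf U}$ has the same limit law as
$\hat\mu_f+\theta\cdot\hat\mu_{\mathbf U}$, even when $\hat\theta_N$ is computed from
the same run.
\end{theorem}

Sufficiency is proved in Appendix B and necessity in Appendix C. With $f=0$, the
theorem says that \eqref{Cm} holds exactly when all elements of $\CV_m$ are centred and
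obey a CLT. For linear trial polynomials the condition is $\Ep[|s|^2/\alpha]<\infty$.
This is the Linnik functional $\Ep|s|^2$ of \cite{MSI}, weighted by the mean holding
time. If $\alpha$ is bounded away from zero, a finite Linnik functional is therefore
necessary and sufficient. Such a lower bound follows from geometric ergodicity
\cite{RT}, but it also holds, for instance, for every algorithm in M1 whose target has
bounded score.

The proof of sufficiency gives slightly more, which can be used to treat $f$ itself:
\begin{equation}\label{fields}
\text{under \eqref{Cm}, $\A v$ obeys a CLT if $v$ is locally Lipschitz and }
|v|+|\dv v|\le C\jx^{m-1}.
\end{equation}

\subsection{A condition on the target alone}

The acceptance probability is rarely known in closed form. It can be traded for a higher
moment of the score, and then the proposal need not be smooth.

\begin{theorem}\label{thm:moment}
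(a) Let $T$, reversible or not, satisfy
\[
T(x,dy)\ge\varepsilon\min\{1,\pi(y)/\pi(x)\}\,\ind_{\{|x-y|\le\varepsilon\}}\,dy
\]
for some $\varepsilon>0$. If $\Ep[\jx^{2m-2}(1+|s|^{d+2})]<\infty$, then every element
of $\CV_m$ is centred and obeys a CLT. Hence a ZV estimator of degree at most $m$ obeys
a CLT if and only if the ordinary estimator does.

(b) The exponent $d+2$ cannot be lowered. For every $d$ there is a positive $C^\infty$
density with $\Ep[\jx^r(1+|s|^t)]<\infty$ for all $r\ge0$ and $0\le t<d+2$, for which
the following holds. Under random walk Metropolis with $\mathcal N(0,I)$ increments,
$f(x)=x_1$ obeys a CLT, but $\sqrt N(\hat\mu_{\tilde f}-\mu_f)$ is not tight for any
non-constant linear $P$. This includes the linear $P$ with optimal coefficients.
\end{theorem}

The proof is in Appendix D. The hypothesis on $T$ in (a) holds for any
Metropolis--Hastings algorithm whose proposal density is bounded below near the
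diagonal. It still holds after adding delayed rejection stages or mixing with another
kernel.

\subsection{Exponential family}

Let $\pi(x)\propto\exp(\beta\cdot\mathbf T(x))\,p(x)$ have moments of all orders. If
$\nabla\mathbf T$ and $\nabla\ln p$ grow at most polynomially, Theorem
\ref{thm:moment}(a) applies for every $m$. By Theorem \ref{thm:main}, \eqref{Cm} then
holds for every algorithm of class M1.

\begin{example}
Consider the Gaussian random walk on
$\pi(x)\propto\exp(-x_1^2-x_1^2x_2^2-x_2^2)$. Here $\alpha$ tends to zero along the
axes, so the chain is not geometrically ergodic \cite{RT} and the CLT of \cite{MSI} is
not available. However, $x_1=\A v$ for $v=(-\frac12(1+x_2^2)^{-1},0)$. By
\eqref{fields} and Theorem \ref{thm:main}, the ZV estimators of $\Ep[x_1]$ of all
degrees obey a CLT.
\end{example}

\section{Examples}\label{examples}

We return to the binary regressions of \cite{MSI}, in a case that is excluded there
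because the maximum likelihood estimator does not exist. The state of the chain is now
the coefficient vector $\beta$. After changing the sign of the covariates
$\mathbf x_i$ that have response zero, the likelihood is
$L(\beta)=\prod_{i=1}^nF(\mathbf x_i\cdot\beta)$, where $F$ is the normal or logistic
distribution function. Assume that the data are \emph{completely separated}: some unit
vector $e$ has $\mathbf x_i\cdot e>0$ for all $i$. With a Student prior, the posterior
\[
\pi(\beta)\propto L(\beta)\,(\nu+|\beta|^2)^{-(\nu+d)/2}
\]
has polynomial tails. Since $2^{-n}\le L\le1$ on an open cone and $L\le1$ everywhere,
$\Ep|\beta|^r$ is finite exactly when $r<\nu$. We take $\nu>4$ and $f(\beta)=\beta_k$.
Appendix E shows that
\begin{equation}\label{flow}
f-\mu_f=\A v_f\quad\text{for some field with }\Ep|v_f|^2<\infty .
\end{equation}

\subsection{Probit model}

Consider the sampler of Albert and Chib \cite{AlbertChib}, with the prior written as a
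scale mixture of normals. Given $\beta$, the latent variables are drawn independently.
Each $w_i$ is $\mathcal N(\mathbf x_i\cdot\beta,1)$ truncated to $(0,\infty)$, and the
prior precision is Gamma with shape $(\nu+d)/2$ and rate $(\nu+|\beta|^2)/2$. Then
$\beta$ is drawn from its normal full conditional. A unit normal truncated to a
half-line has variance at most one, so \eqref{component} holds with $\alpha=1$ and
\[
I_v\le\sum_{i=1}^n(\mathbf x_i\cdot v)^2+\frac{\nu+d}{2\nu}|v|^2 .
\]
The function $(F')^2/F$ is bounded, hence so is $L|s|^2$. It follows that
$\Ep[\jb^{2m-2}(1+|s|^2)]<\infty$ when $2m-2<\nu$. Theorem \ref{thm:general} then
applies to $v_f$ and to $\nabla P$. So every ZV estimator of the posterior mean with
degree $m<1+\nu/2$ is unbiased and obeys a CLT.

\subsection{Logit model}

Now $s$ is bounded and Lipschitz, so both the Gaussian random walk and MALA are of class
M1. Neither is geometrically ergodic, because $\pi$ has no exponential moment \cite{JT}.
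As $s$ is bounded, $\alpha$ is bounded away from zero, and \eqref{fisher} and
\eqref{Lambda} below give $I_v\le C|v|^2$. By \eqref{flow} and Theorem
\ref{thm:general}, $f$ obeys a CLT. Condition \eqref{Cm} reduces to
$\Ep|\beta|^{2m-2}<\infty$. Therefore the ZV estimators of the posterior mean of degree
at most $m$ all obey a CLT centred at $\mu_f$ \emph{if and only if} $m<1+\nu/2$.

\section{Discussion}

For the samplers studied here, the effect of ZV control variates on the existence of a
CLT is decided by one integral. When \eqref{Cm} holds, they neither destroy a CLT nor
create one. When it fails, some ZV estimator has no CLT centred at $\mu_f$. The bound
\eqref{bound} also limits the use of score averages as a convergence diagnostic. It
involves a single step of the chain, so it remains valid when the chain almost never
moves between modes.

Some limitations should be stated. Theorem \ref{thm:main} reduces the CLT for
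$\tilde f$ to the CLT for $f$, but it does not describe all $f$ for which the latter
holds. Necessity is proved only for M1 and M2, and Hamiltonian Monte Carlo is not
treated. Finally, our continuity assumption means that $\pi$ vanishes on
$\partial\Omega$, and some condition of this kind is needed. The GARCH posterior of
\cite{MSI}, for instance, is positive on the face $\omega_2=0$ of its domain. If
$\partial\ln\pi/\partial\omega_2$ is integrable, its mean is minus the integral of
$\pi$ over that face. This may be very small, but it is not zero.

\section*{Appendix A: Unbiasedness and the variance bound}

For $\varphi$ locally Lipschitz on $\Omega$, mollification gives the product rule
\[
\A(\varphi v)=\varphi\,\A v+v\cdot\nabla\varphi ,
\]
and this function has mean zero if $\varphi$ has compact support in $\Omega$. Fix a
smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The
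next lemma is a variant of a classical cut-off argument, see \cite{Karp}.

\begin{lemma}\label{lem:zero}
If $v$ is admissible, then $\Ep[\A v]=0$.
\end{lemma}

\begin{proof}
The function $\varphi=\chi(|x|/R)(1-\chi(\pi/\delta))$ has compact support in $\Omega$,
because $\pi$ is continuous. For $R\ge1$,
\[
|v\cdot\nabla\varphi|\le C\frac{|v|}{\jx}\ind_{\{|x|\ge R\}}
+C|v\cdot s|\,\ind_{\{\pi\le2\delta\}} .
\]
Let $R\to\infty$ and $\delta\to0$ in $\Ep[\varphi\A v]=-\Ep[v\cdot\nabla\varphi]$, using
dominated convergence.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:unb}}

Let $\mathcal H$ be a space of homogeneous polynomials of degree $m$, with basis
$(P_i)$. Suppose that for all nonzero $x,e\in\R^d$ some $P\in\mathcal H$ has
$\nabla P(x)\cdot e\ne0$. By compactness and homogeneity,
\begin{equation}\label{span}
|x|^{m-1}|e|\le C\sum_i|\nabla P_i(x)\cdot e|\qquad(x,e\in\R^d).
\end{equation}
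The space of all homogeneous polynomials of degree $m$ has this property: take
$P(y)=(b\cdot y)^m$ with $b$ orthogonal to neither $x$ nor $e$. If $d\ge2$, so does the
space of harmonic ones. Indeed, take the real or imaginary part of
$(b_1\cdot y+\mathrm i\,b_2\cdot y)^m$, where $b_1,b_2$ are orthonormal and span a plane
containing $x$ and $e$.

Use the first space if $m\le2$ and the second otherwise. In both cases each
$\Delta P_i$ is constant, so $\nabla P_i\cdot s\in L^1(\pi)$. Linear polynomials give
$|s|\in L^1(\pi)$. With \eqref{span}, we get $\Ep[\jx^{m-1}|s|]<\infty$.

We claim that $\Ep\jx^{m-2}<\infty$, which is trivial for $m\le2$. For $m\ge3$, the
field $v=x\min(\jx,R)^{m-2}$ is admissible, and its divergence is bounded and at least
$d\min(\jx,R)^{m-2}$. Lemma \ref{lem:zero} gives
$d\,\Ep[\min(\jx,R)^{m-2}]\le\Ep[\jx^{m-1}|s|]$, and the claim follows as $R\to\infty$.
Thus $\nabla P$ is admissible whenever $\deg P\le m$, and Lemma \ref{lem:zero} applies.
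\qed

\subsection*{Proof of Theorem \ref{thm:general}}

Let $\ell(x,w)=v\cdot\nabla_xK/K$ on $\{K>0\}$ and $\ell=0$ elsewhere. The gradient of
$K(\cdot,w)$ vanishes almost everywhere on its zero set, so the product rule gives
\[
J(\cdot,w):=K(\cdot,w)\,(U+\ell(\cdot,w))=\A(K(\cdot,w)v).
\]
We have $\Ep\int K|\ell|\,dw\le\Ep\sqrt{I_v}<\infty$. Hence $J$ is integrable for
$\pi(x)\,dx\,dw$ and, by Fubini's theorem, $K(\cdot,w)v$ is admissible for almost every
$w$.

For $\varphi\in C_c^\infty(\Omega)$, integrate
$\Ep[\varphi J(\cdot,w)]=-\Ep[K(\cdot,w)\,v\cdot\nabla\varphi]$ over $w$. The right side
becomes $\Ep[\varphi U]$. So, for almost every $x$,
\begin{equation}\label{row}
\int J(x,w)\,dw=U(x),\qquad\text{that is,}\qquad\int K\ell\,dw=0 .
\end{equation}
Next let $\varphi$ be a bounded Lipschitz function of $x''$ only. Then
$v\cdot\nabla\varphi=0$. Whenever $K(\cdot,w)v$ is admissible, Lemma \ref{lem:zero}
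applied to $\varphi K(\cdot,w)v$ gives
\begin{equation}\label{column}
\Ep[\varphi(x'')J(x,w)]=0 .
\end{equation}
Bounded Lipschitz functions determine finite signed measures, so \eqref{column} extends
to all bounded measurable $\varphi$.

Generate a stationary transition as follows. Given $X_0$, let $\delta=1$ with
probability $\alpha(X_0)$. In that case draw $W$ from $K(X_0,\cdot)$ and $X_1$ from
$\widetilde T(X_0'',W,\cdot)$. Otherwise let $\delta=0$ and draw $X_1$ from the
normalized remainder in \eqref{component}. Define
\[
\xi=\delta\,\frac{U(X_0)+\ell(X_0,W)}{\alpha(X_0)} .
\]
By \eqref{row}, $\E[\xi\mid X_0]=U(X_0)$ and $\E[\xi^2]=\V(v)$. For bounded $g$,
\eqref{column} gives
\[
\E[\xi\,g(X_1)]=\int\Ep\big[J(x,w)\,\widetilde Tg(x'',w)\big]\,dw=0 ,
\]
so $\E[\xi\mid X_1]=0$.

Let $\eta(X_0,X_1)=\E[\xi\mid X_0,X_1]$ and $\eta_n=\eta(X_n,X_{n+1})$. By the Markov
property,
\[
\E[\eta_n\mid X_{n+1},X_{n+2},\dots]=0,\qquad
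\E[\eta_n-U(X_n)\mid X_0,\dots,X_n]=0 .
\]
In the decomposition
\[
\sum_{n<N}U(X_n)=\sum_{n<N}\eta_n-\sum_{n<N}\big(\eta_n-U(X_n)\big),
\]
each sum on the right therefore has orthogonal terms, with second moments at most
$\V(v)$. The triangle inequality in $L^2$ gives \eqref{bound}. Lemma \ref{lem:zero}
gives $\mu_U=0$, and the remaining assertions follow from part (b) of the Criterion.
\qed

\section*{Appendix B: Sufficiency in Theorem \ref{thm:main}}

\begin{lemma}\label{lem:kernel}
For an algorithm of class M1 or M2, the pair $\alpha$, $K=k/\alpha$ defines a smooth
component. There is a function $\Lambda\ge0$ such that, for every field $v$,
\begin{equation}\label{fisher}
I_v\le2|v|^2(|s|^2+\Lambda)\quad\text{a.e.},
\end{equation}
and, for every $r\ge0$,
\begin{equation}\label{hardy}
\Ep\Big[\jx^r\frac{1+\Lambda}{\alpha}\Big]
\le C\,\Ep\Big[\jx^r\Big(1+\frac{|s|^2}{\alpha}\Big)\Big].
\end{equation}
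In case M1 the same is true if $\int q(x,y)\,dy$ is a constant smaller than one.
\end{lemma}

\begin{proof}
\emph{Step 1: regularity.} In case M2, write $y=x+h^2s(x)/2+hZ$. As $s$ is Lipschitz,
$|y-x|$ and $|s(y)|$ are at most $C(|s(x)|+|Z|)$. Differentiating the Gaussian density
shows that \eqref{lambda} holds with $\lambda=C(1+|s(x)|+|Z|)$.

In both cases $k(\cdot,y)$ is a minimum of two locally Lipschitz functions on $\Omega$,
and $|\nabla_xk|\le(\lambda+|s(x)|)k$ almost everywhere. Since $k\le q$ and
$\int\lambda q\,dy$ is locally bounded, $\alpha$ has the locally bounded weak gradient
$\int\nabla_xk\,dy$. By Scheff\'e's lemma $x\mapsto q(x,\cdot)$ is continuous in $L^1$,
so $\alpha$ is continuous by generalized dominated convergence. Hence $\alpha$ is
locally Lipschitz. It is positive, because $q>0$ near the diagonal and $\Omega$ is open.

Thus $K$ is locally Lipschitz in $x$, and $I_v$ is the variance of
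$v\cdot\nabla_x\ln k$ under $K(x,\cdot)$. This proves \eqref{fisher} with
$\Lambda(x)=\int\lambda^2K\,dy$.

\emph{Step 2: proof of \eqref{hardy} for M2.} We have
$\ln\pi(y)-\ln\pi(x)\ge-|s(x)||y-x|-C|y-x|^2$. Together with the bounds of Step 1, this
gives $\ln(k/q)\ge-C(1+|s(x)|^2+|Z|^2)$. By Jensen's inequality,
$\alpha\ge\exp(-C(1+|s|^2))$. A second use of Jensen's inequality, with
$K\le q/\alpha$, yields
\[
\int|Z|^2K\,dy\le4\ln\int e^{|Z|^2/4}K\,dy\le4\ln\frac{2^{d/2}}{\alpha}\le C(1+|s|^2).
\]
So $\Lambda\le C(1+|s|^2)$. Also $\alpha\ge c$ on $\{|s|\le1\}$, so that
$1/\alpha\le C+|s|^2/\alpha$ everywhere. This proves \eqref{hardy}.

\emph{Step 3: level sets for M1.} Choose $\kappa>0$ with
$\sup_x\int\lambda^pq\,dy\le\kappa^p$. Since $p\ge2$,
\begin{equation}\label{Lambda}
\Lambda\le\Big(\int\lambda^pK\,dy\Big)^{2/p}\le\kappa^2\alpha^{-2/p}.
\end{equation}
It is therefore enough to bound $\Ep[\jx^r\alpha^{-1-2/p}]$. For $j\in\mathbb Z$ and
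$x\in\R^d$, define
\[
G_j=\{2^j\le\pi<2^{j+1}\},\qquad S_j=\{2^{j-1}<\pi<2^{j+2}\},
\]
\[
A_j(x)=\int\min\{q(x,y),\,2^{-j}\pi(y)q(y,x)\}\,dy\le1 .
\]
Writing $|\cdot|$ also for Lebesgue measure, we have
\begin{equation}\label{levels}
\tfrac14A_j\le\alpha\le2A_j\ \text{ on }S_j,\qquad
A_j(x)\ge\tfrac\varepsilon2\,|S_j\cap B(x,\varepsilon)|\ \text{ on }\R^d .
\end{equation}
As in Step 1, $A_j$ is locally Lipschitz. By \eqref{lambda} and H\"older's inequality,
$|\nabla A_j|\le\kappa A_j^{1-1/p}$. Hence $A_j^{1/p}$ is Lipschitz with constant
$\kappa/p$.

Fix a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ on $[1,2]$ and with
compact support in $(1/2,4)$. Then $\varphi_j=\vartheta(2^{-j}\pi)$ is locally Lipschitz
on $\R^d$, and
\begin{equation}\label{cut}
\ind_{G_j}\le\varphi_j\le\ind_{S_j},\qquad|\nabla\varphi_j|\le C|s|\,\ind_{S_j}.
\end{equation}

\emph{Step 4: proof of \eqref{hardy} for M1.} No constant below depends on $j$. Let
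$c_0=\min\{\varepsilon,p/(2\kappa)\}$ and $\rho=c_0A_j^{1/p}$. The function $\rho$ is at
most $\varepsilon$ and is Lipschitz with constant $1/2$. Because $p>d$, there is
$\delta>0$ such that
\[
2t/\varepsilon\le\tfrac12|B(0,c_0t^{1/p})|\qquad\text{for }0<t\le\delta .
\]
Take $x\in G_j$ with $A_j(x)\le\delta$, and let $B=B(x,\rho(x))$. By \eqref{levels},
$\rho(x)>0$ and $\varphi_j$ vanishes on at least half of $B$. The Poincar\'e inequality
for such functions gives
\[
\int_B\varphi_j^2\le C\rho(x)^2\int_B|\nabla\varphi_j|^2 .
\]
On $B$, both $A_j$ and $\langle\cdot\rangle^r$ are within constant factors of their
values at the centre. Therefore
\[
\int_B\langle y\rangle^r\varphi_j^2A_j^{-1-2/p}\,dy
\le C\int_B\langle y\rangle^r\frac{|\nabla\varphi_j|^2}{A_j}\,dy .
\]
By the Besicovitch covering theorem, countably many of these balls cover
$G_j\cap\{A_j\le\delta\}$, with overlap bounded in terms of $d$. On the rest of $G_j$ we
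have $A_j>\delta$. Using \eqref{levels} and \eqref{cut}, we obtain
\[
\int_{G_j}\jx^r\alpha^{-1-2/p}\,dx
\le C\int_{S_j}\jx^r\Big(1+\frac{|s|^2}{\alpha}\Big)dx .
\]
Multiply by $2^j$ and sum over $j$. The sets $G_j$ partition $\Omega$, each point lies
in at most three sets $S_j$, and $\pi$ is comparable to $2^j$ on $S_j$. This gives
\eqref{hardy}.
\end{proof}

Now assume \eqref{Cm}, and let $v$ be locally Lipschitz with
$|v|+|\dv v|\le C\jx^{m-1}$. This includes $v=\nabla P$ with $\deg P\le m$. By
\eqref{Cm}, $v$ is admissible. By \eqref{fisher},
\[
(\A v)^2+I_v\le C\jx^{2m-2}(1+|s|^2+\Lambda),
\]
so $\V(v)<\infty$ by \eqref{hardy}. Theorem \ref{thm:general} now gives \eqref{fields},
unbiasedness, the mean square bound and the implication (ii)$\Rightarrow$(i). Finally,
$\sqrt N\hat\mu_{\mathbf U}$ is tight, so
$(\hat\theta_N-\theta)\cdot\sqrt N\hat\mu_{\mathbf U}\to0$ in probability. This proves
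the last assertion of Theorem \ref{thm:main}. \qed

\section*{Appendix C: Necessity in Theorem \ref{thm:main}}

Assume (i). The choice $P=0$ shows that $f$ obeys a CLT. By the ergodic theorem and the
Criterion, every $U\in\CV_m$ is centred and obeys a CLT.

We prove \eqref{Cm} by induction on $m$. If $m\ge2$, then $(C_{m-1})$ and \eqref{hardy}
give $\Ep[\jx^{2m-4}/\alpha]<\infty$. If $m=1$, then $\Delta P=0$. In either case
\begin{equation}\label{lap}
\Ep[(\Delta P)^2/\alpha]<\infty\qquad\text{whenever }\deg P\le m .
\end{equation}
Let $P_i$ run over the monomials of degree at most $m$, and let $U_i=\A\nabla P_i$.
Inequality \eqref{span}, in degrees $1$ and $m$, gives
\begin{equation}\label{recover}
\jx^{m-1}|s|\le C\sum_i\big(|U_i|+|\Delta P_i|\big).
\end{equation}

\subsection*{Step 1: the control variates are square integrable}

Fix $U\in\CV_m$, and let $u$ be given by part (c) of the Criterion. Put
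$D(x,y)=u(y)-u(x)+U(x)$. Then $D(X_0,X_1)$ is square integrable and has conditional mean
zero given $X_0$. As observed in \cite{BRZ}, reversibility implies that
\begin{equation}\label{pair}
U(X_0)+U(X_1)=D(X_0,X_1)+D(X_1,X_0)\in L^2 .
\end{equation}
Restricting \eqref{pair} to the event $X_1=X_0$ gives $\Ep[U^2(1-\alpha)]<\infty$.

Let $\mathcal Q$ be a family of disjoint congruent cubes such that
$\varepsilon\le q\le1/\varepsilon$ on $Q\times Q$ for all $Q\in\mathcal Q$, with a common
$\varepsilon$. We show that $U^2$ is $\pi$-integrable on their union. For
$x\in Q\cap\Omega$, let $\zeta(x)=\int_Q\min\{1,\pi(y)/\pi(x)\}\,dy$. For $t>0$, the
function $U$ is Lebesgue integrable on $Q_t=Q\cap\{\pi>t\}$. Expanding the square gives
\[
\iint_{Q_t\times Q_t}(U(x)+U(y))^2\,dx\,dy\ge2|Q_t|\int_{Q_t}U^2\,dx .
\]
Integrate over $t$, and use $\pi(x)k(x,y)\ge\varepsilon\min\{\pi(x),\pi(y)\}$ on
$Q\times Q$. The result is
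\[
2\varepsilon\sum_{Q\in\mathcal Q}\int_QU^2\zeta\,\pi\,dx
\le\E[(U(X_0)+U(X_1))^2]<\infty .
\]
On $Q\times Q$ we also have $q-k\ge\varepsilon-\varepsilon^{-1}\min\{1,\pi(y)/\pi(x)\}$.
Integrating over $y\in Q$ gives $\varepsilon|Q|\le(1-\alpha)+\zeta/\varepsilon$.
Multiplying by $U^2\pi$ and integrating proves the claim.

In case M1, tile $\R^d$ by cubes of diameter $\varepsilon$. It follows that
$\CV_m\subset L^2(\pi)$.

In case M2, fix $M$ and take the cubes of the unit grid that meet $\{|s|\le M\}$. The
score is uniformly bounded on them, so the claim applies. With \eqref{lap} and
\eqref{recover}, it gives
\begin{equation}\label{local}
\Ep[\jx^{2m-2}|s|^2\,\ind_{\{|s|\le M\}}]<\infty\qquad\text{for every }M .
\end{equation}
For $R\ge1$ let $\gamma=\jx^{2m-2}e^{-\jx/R}$, so that $|\nabla\gamma|\le2m\gamma$.
Consider the field $v=\gamma\,(1-\chi(|s|))\,s$. Since $s$ is Lipschitz, $v$ is
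admissible and $|\dv v|\le C_0\gamma|s|\ind_{\{|s|>1\}}$ almost everywhere, with $C_0$
independent of $R$. Take $M=\max\{2,2C_0\}$. By Lemma \ref{lem:zero},
\[
\Ep[\gamma|s|^2\ind_{\{|s|>M\}}]\le\Ep[v\cdot s]=-\Ep[\dv v]
\le C_0\,\Ep[\gamma|s|^2\ind_{\{|s|\le M\}}]
+\tfrac12\Ep[\gamma|s|^2\ind_{\{|s|>M\}}].
\]
The last term is finite and can be moved to the left. Letting $R\to\infty$ and using
\eqref{local}, we find $\jx^{m-1}|s|\in L^2(\pi)$. By \eqref{lap},
$\CV_m\subset L^2(\pi)$ in this case too.

\subsection*{Step 2: the acceptance probability}

Let $U\in L^2(\pi)$ be centred and obey a CLT, with $u$ and $D$ as above. The variable
$Y=u(X_1)-u(X_0)=D(X_0,X_1)-U(X_0)$ is square integrable, and
$\E[Y\mid X_0]=-U(X_0)$. It changes sign when $X_0$ and $X_1$ are exchanged. So
$\Ep[Ug]=\frac12\E[Y(g(X_1)-g(X_0))]$ for bounded $g$, and
\begin{equation}\label{KV}
(\Ep[Ug])^2\le C_U\,\mathcal E(g),\qquad\mathcal E(g):=\E[(g(X_1)-g(X_0))^2].
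\end{equation}
Take $g=(U/\alpha)\ind_{\{|U|\le R\alpha\}}$. The chain leaves $x$ with probability
$\alpha(x)$, so $\mathcal E(g)\le4\Ep[\alpha g^2]=4\Ep[Ug]$. Hence $\Ep[Ug]\le4C_U$.
Letting $R\to\infty$, we recover the necessary condition of \cite{DPDK,DL,BRZ}:
\begin{equation}\label{hold}
\Ep[U^2/\alpha]<\infty .
\end{equation}
Apply this to each $U_i$. Then \eqref{lap} and \eqref{recover} give
\begin{equation}\label{half}
\Ep[\jx^{2m-2}|s|^2/\alpha]<\infty .
\end{equation}

\subsection*{Step 3: the moments of the target}

It remains to show that $\Ep[x_j^{2m-2}]<\infty$ for each $j$ when $m\ge2$. Let
$P=x_j^m$ and $U=\A\nabla P$, and set
\[
g(x)=\big(\max\{-R,\min\{x_j,R\}\}\big)^m,\qquad
M_R=\Ep[x_j^{2m-2}\ind_{\{|x_j|<R\}}].
\]
The field $g\nabla P$ is admissible, by \eqref{half} and $(C_{m-1})$. Lemma
\ref{lem:zero} gives $\Ep[Ug]=-m^2M_R$.

If $|x_j|<R$, then $|g(y)-g(x)|\le C(|x_j|^{m-1}|y-x|+|y-x|^m)$. If both $|x_j|$ and
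$|y_j|$ are at least $R$, then $|g(y)-g(x)|\le|y-x|^m$. By reversibility,
\[
\mathcal E(g)\le C\,\Ep\int\Big(x_j^{2m-2}\ind_{\{|x_j|<R\}}|y-x|^2
+|y-x|^{2m}\Big)q(x,y)\,dy .
\]
In case M1 this is at most $C(M_R+1)$. In case M2 we have
$\int|y-x|^{2i}q\,dy\le C(1+|s|^{2i})$ for $i=1$ and $i=m$, and
$|s|^{2m}\le C\jx^{2m-2}|s|^2$. The same bound then follows from \eqref{half}.

Now \eqref{KV} gives $M_R^2\le C(M_R+1)$, with $C$ independent of $R$. So $M_R$ stays
bounded as $R\to\infty$. Together with \eqref{half}, this is \eqref{Cm}. \qed

\section*{Appendix D: Proof of Theorem \ref{thm:moment}}

\subsection*{Part (a)}

We may assume $\varepsilon\le1/2$. Let $p=d+1$ and
$q(x,y)=\varepsilon(1-|x-y|/\varepsilon)_+^p$, which has constant total mass less than
one. It satisfies the other requirements of M1, with $\varepsilon'=2^{-p}\varepsilon$ in
place of $\varepsilon$ and with $\lambda=p/(\varepsilon-|x-y|)$ for $|x-y|<\varepsilon$.
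Define $k$ and $\alpha$ from this $q$. Then $T(x,dy)\ge k(x,y)\,dy$, so Lemma
\ref{lem:kernel} provides a smooth component of $T$. By the argument at the end of
Appendix B, it is enough to verify \eqref{Cm} for this $\alpha$.

Put $n=d+2$. Young's inequality gives $|s|^2/\alpha\le|s|^n+\alpha^{-n/d}$. So it is
enough to prove
\begin{equation}\label{FK}
\Ep[\jx^r\alpha^{-n/d}]\le C\,\Ep[\jx^r(1+|s|^n)],\qquad r\ge0 .
\end{equation}
Tile $\R^d$ by cubes $Q$ of diameter $\varepsilon'$, and let $b=|S_j\cap Q|$. By
\eqref{levels}, $\alpha\ge cb$ on $G_j\cap Q$. If $b>|Q|/2$, this bounds $\alpha$ below
by a constant.

Suppose $b\le|Q|/2$, and let $\varphi\ge0$ be Lipschitz on $Q$ and zero outside $S_j$.
The Sobolev--Poincar\'e inequality gives
$\|\varphi\|_{L^{d/(d-1)}(Q)}\le C\|\nabla\varphi\|_{L^1(Q)}$. By H\"older's inequality,
$\int_Q\varphi\le Cb^{1/d}\int_Q|\nabla\varphi|$. Taking $\varphi=\varphi_j^n$ and using
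H\"older's inequality again, we get
$\int_Q\varphi_j^n\le Cb^{n/d}\int_Q|\nabla\varphi_j|^n$.

In both cases, by \eqref{cut},
\[
\int_{G_j\cap Q}\alpha^{-n/d}\,dx\le C\int_{S_j\cap Q}(1+|s|^n)\,dx .
\]
Multiplying by $2^j\sup_Q\jx^r$ and summing over $Q$ and $j$ proves \eqref{FK}. \qed

\subsection*{Part (b)}

Let $b:\R^d\to[0,1]$ be smooth, nonzero and supported in the unit ball. For $n\ge0$ set
$\rho_n=e^{-n}$, $M_n=\rho_n^{d+2}$ and $B_n=B(2ne_1,1)$. Let $\pi_0$ be the standard
normal density, and define
\[
\pi_n(x)=\rho_n^2\,b\Big(\frac{x-2ne_1}{\rho_n}\Big)^{d+2}\quad(n\ge1),
\qquad\pi\propto\sum_{n\ge0}\pi_n .
\]
For $n\ge1$, $\pi_n$ is supported in $B_n$ and has mass proportional to $M_n$.

\emph{Moments.} For $1\le t<d+2$ and $n\ge1$, we have
$|\nabla\pi_n|^t/\pi_n^{t-1}\le C\rho_n^{2-t}$ on $\{\pi_n>0\}$. Hence
\[
\Ep[\jx^r|s|^t]\le C+C\sum_nn^r\rho_n^{d+2-t}<\infty .
\]
Also $\Ep\jx^r<\infty$ for every $r$, which covers $t<1$.

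\emph{The ZV estimators.} Write $q$ for the $\mathcal N(0,I)$ density. Then
$\alpha\le(q*\pi)/\pi$, and on $B_n$
\[
q*\pi\le Ce^{-cn^2}+C\sum_{i\ge1}M_ie^{-c(n-i)^2}\le CM_n .
\]
Let $\theta\ne0$. By scaling, $\int(\theta\cdot\nabla\pi_n)^2dx$ is a fixed positive
multiple of $M_n$, while $\int_{B_n}|\nabla\pi_0|^2dx=o(M_n)$. Consequently
\[
\Ep\Big[\frac{(\theta\cdot s)^2}{\alpha}\Big]
\ge\sum_{n\ge1}\int_{B_n}\frac{(\theta\cdot\nabla\pi)^2}{q*\pi}\,dx=\infty .
\]
The function $\theta\cdot s$ is centred and square integrable. By \eqref{hold} it does
not obey a CLT, so $\sqrt N\hat\mu_{\theta\cdot s}$ is not tight. Once $f=x_1$ is shown
to obey a CLT, it follows that $\sqrt N(\hat\mu_{\tilde f}-\mu_f)$ is not tight either.
The optimal coefficient is nonzero, because $\Ep[x_1s]=-e_1$ by Lemma \ref{lem:zero}.

\emph{The ordinary estimator.} By the theorem of Kipnis and Varadhan \cite{KV}, a
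function $f\in L^2(\pi)$ of a reversible ergodic chain obeys a CLT if
$|\Ep[(f-\mu_f)g]|\le C\mathcal E(g)^{1/2}$ for all $g\in L^2(\pi)$. Here
\[
\mathcal E(g)=\iint(g(x)-g(y))^2q(x-y)\min\{\pi(x),\pi(y)\}\,dx\,dy .
\]
Let $\mathcal E(g)\le1$, and subtract a constant so that $\int g\pi_0=0$. The same
algorithm with target $\pi_0$ is geometrically ergodic \cite{RT}, so it has a spectral
gap \cite{RR}. Since $\pi\ge c\pi_0$, this gives $\int g^2\pi_0\le C$.

Let $\nu_n$ be the normalized restriction of $\pi_n$ to $B_n$. On $B_n\times B_{n+1}$ we
have $q(x-y)\ge c$. Moreover, both $\pi_n$ and $\pi_{n+1}$ are at most $\rho_n^2$, so
$\min\{\pi(x),\pi(y)\}\ge c\,\pi_n(x)\pi_{n+1}(y)/\rho_n^2$. By the Cauchy--Schwarz
inequality,
\[
\int|g|\,d\nu_{n+1}-\int|g|\,d\nu_n
\le\iint|g(x)-g(y)|\,\nu_n(dx)\,\nu_{n+1}(dy)\le C\rho_n/M_n .
\]
The right side grows geometrically in $n$, and $\int|g|\,d\nu_0\le C$. Summing gives
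$\int|g|\,d\nu_n\le C\rho_n/M_n$, that is, $\int|g|\pi_n\le C\rho_n$ for $n\ge1$.
Therefore
\[
|\Ep[(x_1-\mu_f)g]|\le C+C\sum_nn\rho_n<\infty ,
\]
uniformly in $g$, as required. \qed

\section*{Appendix E: Probit and logit models}

We prove \eqref{flow}. It is enough to show that
\begin{equation}\label{dual}
|\Ep[(f-\mu_f)g]|\le C\quad\text{for all }g\in C_c^\infty(\R^d)
\text{ with }\Ep|\nabla g|^2\le1 .
\end{equation}
Indeed, the Riesz representation theorem then gives a field $v_f\in L^2(\pi)$ with
$\Ep[v_f\cdot\nabla g]=-\Ep[(f-\mu_f)g]$ for all test functions $g$, and this is
\eqref{flow}.

The convex cone $\Gamma=\{\beta:\mathbf x_i\cdot\beta>0\text{ for all }i\}$ is open and
contains $e$. The likelihood is at least $2^{-n}$ on $\Gamma$, and it is nondecreasing
in the direction $e$ everywhere. Choose $M$ with $B(Me,2)\subset\Gamma$. For $j\ge0$ let
\[
H_j=\{2^j\le\jb<2^{j+1}\},\qquad B_j=B(0,(M+2)2^j),\qquad\Gamma_j=\Gamma\cap B_j .
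\]
Then $H_j+te\subset B_j$ for $0\le t\le M2^j$, and $H_j+M2^je\subset\Gamma_j$. Since
$\pi$ is comparable to $L\jb^{-\nu-d}$,
\begin{equation}\label{energy}
\int_{B_j}|\nabla g|^2L\,d\beta\le C2^{j(\nu+d)} .
\end{equation}

Let $g_j$ be the Lebesgue average of $g$ on $\Gamma_j=2^j\Gamma_0$. The Poincar\'e
inequality on this convex set and \eqref{energy} give
$\int_{\Gamma_j}(g-g_j)^2d\beta\le C2^{j(\nu+d+2)}$. As
$\Gamma_{j-1}\subset\Gamma_j$, it follows that $|g_j-g_{j-1}|\le C2^{j(\nu+2)/2}$.
Summing these differences,
\[
\int_{\Gamma_j}(g-g_0)^2\,d\beta\le C2^{j(\nu+d+2)} .
\]
By the monotonicity of $L$ and \eqref{energy},
\begin{align*}
\int_{H_j}\big(g(\beta)-g(\beta+M2^je)\big)^2L(\beta)\,d\beta
&\le M2^j\int_0^{M2^j}\!\!\int_{H_j}(|\nabla g|^2L)(\beta+te)\,d\beta\,dt\\
&\le C2^{j(\nu+d+2)} .
\end{align*}
Since $L\le1$, the last two bounds give $\int_{H_j}(g-g_0)^2\pi\,d\beta\le C4^j$. We
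also have $\int_{H_j}(f-\mu_f)^2\pi\,d\beta\le C2^{j(2-\nu)}$. The Cauchy--Schwarz
inequality on each $H_j$ yields
\[
|\Ep[(f-\mu_f)g]|=|\Ep[(f-\mu_f)(g-g_0)]|\le C\sum_{j\ge0}2^{j(2-\nu/2)} .
\]
The series converges for $\nu>4$, which proves \eqref{dual}. \qed

\end{document}
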